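# Bessel twicing: exactly unbiased orthogonal extension in autocorrelation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecular replacement completes a set of measured Fourier magnitudes with the phases of a similar, known structure, and the result is biased towards that structure. In Kam's autocorrelation analysis for cryo-EM, the corresponding task is to estimate an $N\times D$ matrix $A$ from $C=AA^*$ and a homologous matrix $B=A-E$. Bhamre, Zhang & Singer (2017) showed that anisotropic twicing reduces the bias to $o(\|E\|_F)$ as $E\to0$, provided that $N\ge D$. In the same probabilistic model, we construct a closed form estimator whose bias is exactly zero for every $E$, for real or complex matrices of any shape and rank. We call it "Bessel twicing". As $E\to0$, its mean squared error, averaged over $E$, is optimal to leading order among all asymptotically unbiased estimators. For arbitrary $E$, its mean squared error is at most an absolute constant times $D\|E\|_F^2$, whatever the conditioning of $C$, and the order $D$ cannot be improved. We also determine the bias of the least squares estimator for all shapes and ranks, with a dimension-free cubic remainder.

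## 1. Introduction

A diffraction experiment records the magnitudes of the Fourier coefficients of a crystal, but not their phases. Molecular replacement (Rossmann & Blow, 1962) takes the phases from a homologous structure that has already been solved. Features absent from the homologous structure then appear at roughly half of their true weight. The usual remedy, known as twicing, doubles the difference between the estimate and the homologous structure. It was justified by Main (1979) and extended to models with errors by Read (1986).

In matrix notation, we seek $A\in\mathbb R^{N\times D}$ (or $\mathbb C^{N\times D}$), given $C=AA^*$ and $B=A-E$, where $E$ is unknown. Crystallography is the case $N=D=1$. Larger matrices arise in single particle reconstruction through the autocorrelation analysis of Kam (1980). There, Bhamre, Zhang & Singer (2015) proposed the least squares estimator

$$\hat A_{\rm LS}=\operatorname*{arg\,min}_{A'}\|A'-B\|_F\quad\text{subject to } A'A'^*=C. \tag{1}$$

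The closest earlier result is Theorem 4.1 of Bhamre, Zhang & Singer (2017). For $N=D$, it computes the bias of $\hat A_{\rm LS}$ up to an error $o(\|E\|_F)$. This yields the anisotropic twicing estimator $\hat A_{\rm AT}$, which is asymptotically unbiased as $E\to0$. The case $N>D$ reduces to the square case, while for $N<D$ only a heuristic is given. The theorem does not bound the bias at a given $E$, and does not address the variance.

In this paper we show that the bias can be removed entirely. For a complex scalar, the simplest version of our estimator is

$$\hat A_{\rm BT}=\sqrt C\;\frac{J_1\big(k|B|/\sqrt C\big)}{J_1(k)}\;\frac{B}{|B|}, \tag{2}$$

where $J_\mu$ is the Bessel function of the first kind and $k=2.4048\ldots$ is the first zero of $J_0$. Linearizing (2) at $|B|=\sqrt C$ gives $(2\sqrt C-|B|)B/|B|$, which is classical twicing. Unlike twicing, (2) is unbiased for every $E$. Our main result, Theorem 4.1, achieves this for all matrices and bounds the mean squared error (MSE) for all $E$.

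Two classical ideas are related to the construction. The first is the beta synthesis $C/\overline B$ of Ramachandran & Raman (1959). A geometric series shows that, for a complex scalar, it is unbiased when $|E|<|A|$ and biased when $|E|>|A|$. The second is the use of Bessel zeros to produce functions whose means vanish on all spheres of a fixed radius (John, 1955; Zalcman, 1980). Our contribution is to combine such functions, two rows at a time, into a matrix estimator that agrees with anisotropic twicing to first order, and to prove that its error is optimal.

Later work on Kam's missing orthogonal matrices has mostly replaced the homologous structure by other information, such as projection images (Levin *et al.*, 2018), spatial constraints (Huang *et al.*, 2023) or a second dataset (Kileel *et al.*, 2025). Yin & Ling (2026) study the bias caused by aligning noise to a template, which is a different model. We know of no earlier strengthening of the 2017 theorem.

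Sec. 2 sets up the model. In Sec. 3 we compute the bias of least squares for all shapes and ranks. Sec. 4 defines Bessel twicing and states the main result, and Sec. 5 gives matching lower bounds. The proofs are collected in the appendix (Sec. 7).

## 2. Orthogonal Extension and the Probabilistic Model

Expand the Fourier transform of a molecule in spherical harmonics and radial basis functions. The coefficients of degree $l$ form a matrix $A_l$ with $D=2l+1$ columns and one row for each of $N$ radial functions. If the viewing directions are uniform, the covariance of the projection images determines $C_l=A_lA_l^*$ (Kam, 1980). Orthogonal Extension estimates $A_l$ from $C_l$ and the coefficient matrix $B_l$ of a homologous molecule. Since $N$ decreases with $l$, the high degrees have $N<D$. Each degree is treated separately, so we omit $l$.

Let $\mathbb K=\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively. Let $C$ have rank $r$, where $1\le r\le\min(N,D)$, and fix a decomposition

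$$C=U\Lambda U^*,\qquad U\in\mathbb K^{N\times r},\quad U^*U=I,\quad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),$$

with $\lambda_1\ge\dots\ge\lambda_r>0$. Write $\sigma_i=\sqrt{\lambda_i}$ and $\Sigma=\Lambda^{1/2}$.

We use the model of Bhamre *et al.* (2017). The difference $E=A-B$ is fixed, and $A=FO$, where $FF^*=C$ and $O$ is a Haar distributed $D\times D$ orthogonal or unitary matrix. Equivalently, $A=U\Sigma V$, where $V$ consists of the first $r$ rows of a Haar matrix. Set

$$H=\Sigma^{-1}U^*E,\qquad X=\Sigma^{-1}U^*B=V-H.$$

The rows of $V,H,X$ are denoted by $v_i,h_i,x_i$. For row vectors, $|x|$ is the Euclidean norm and $\langle x,y\rangle=\operatorname{Re}(xy^*)$. For matrices, $\|\cdot\|$ is the operator norm.

An *estimator* is a Borel function $\hat A$ of $B$, which may depend on $C$. It is *unbiased* if $\mathbb E[\hat A-A]=0$ for every $E$. This says that $\hat A-B$ is an unbiased estimator of the parameter $E$ in the usual sense. It is *asymptotically unbiased* if $\mathbb E[\hat A-A]=o(\|E\|_F)$ as $E\to0$.

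Since $\mathbb E A=0$, the constant $\hat A=0$ is unbiased. The problem is therefore to be unbiased while keeping the error $\hat A-A$ comparable to $E$.

Constants implied by $O(\cdot)$ may depend on $C$, $N$, $D$ and the estimator, but not on $A$ or $E$.

## 3. The Least Squares Estimator

For $1\le i\le r$, define

$$s_i=\frac1\beta+\sum_{j\ne i}\frac{\lambda_j}{\lambda_i+\lambda_j},\qquad T=\operatorname{diag}\Big(1-\frac{s_i}{D}\Big),\qquad W=(I-T)^{-1}=\operatorname{diag}\Big(\frac D{s_i}\Big). \tag{3}$$

**Theorem 3.1.** *For all $N,D,r$, if $\|H\|\le 1/3$, then the minimizer in (1) is unique and*

$$\big\|\mathbb E[A-\hat A_{\rm LS}]-UTU^*E\big\|_F\le 51\,\|H\|^2\,\|E\|_F .$$

For $r=N=D$, the leading term is that of Bhamre *et al.* (2017). Their printed statement has $\lambda_i^2$ in place of $\lambda_i$, but their proof gives $\sigma_i^2=\lambda_i$, and we read their formulas accordingly.

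The cubic order of the remainder is exact. For a complex scalar with $C=1$, we have $\hat A_{\rm LS}=A(1-\zeta)^{1/2}(1-\bar\zeta)^{-1/2}$ with $\zeta=E/A$. Hence $\mathbb E[A-\hat A_{\rm LS}]=E/2+|E|^2E/16+O(|E|^5)$.

### 3.1. Anisotropic twicing for every shape and rank

By Theorem 3.1, the estimator

$$\hat A_{\rm AT}=UU^*B+UWU^*(\hat A_{\rm LS}-B) \tag{4}$$

has bias $O(\|E\|_F^3)$. When $r=D$, it is the anisotropic twicing estimator of Bhamre *et al.* (2017).

When $r=N<D$, their heuristic applies the square formula within the row space of $B$. This amounts to (4) with weights $N/s_i$ instead of $D/s_i$. For that heuristic, $\mathbb E[\hat A-B]=(N/D)E+O(\|E\|_F^3)$, so it recovers only the fraction $N/D$ of the unknown part.

No choice of weights removes the bias completely. Suppose that $\mathcal L_1\hat A_{\rm LS}+\mathcal L_2B$ is unbiased and equals $A$ when $E=0$, where $\mathcal L_1,\mathcal L_2$ are linear maps depending only on $C$. Since $\hat A_{\rm LS}$ is bounded and $\mathbb EB=-E$, we must have $\mathcal L_2=0$. The estimator is then $\hat A_{\rm LS}$ itself. This is biased, because $T\ne0$ when $\beta D>1$, and because for a real scalar it is a nonzero constant when $|E|>|A|$.

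## 4. Exactly Unbiased Estimator: Bessel Twicing

Let $n=\beta D$ and $\nu=n/2-1$. For a positive zero $k$ of $J_\nu$, put

$$f_m(\rho)=\frac{J_{\nu+m}(k\rho)}{\rho^{\nu+m}J_{\nu+1}(k)},\qquad m=0,1,2.$$

The zeros of $J_\nu$ are simple, so $J_{\nu+1}(k)=-J_\nu'(k)\neq0$. Each $f_m$ extends to an even entire function of $\rho$. Fix a finite nonempty set $\mathcal Z$ of such zeros, write $\operatorname{Av}$ for the arithmetic mean over $k\in\mathcal Z$, and define

$$\varphi=\operatorname{Av}f_1,\qquad \alpha=\operatorname{Av}\Big(f_1-\frac nk f_0\Big),\qquad \psi=\operatorname{Av}\Big(\frac kn f_2\Big). \tag{5}$$

The eigenvalues of $C$ enter through the weights

$$p_{ii}=\frac1{\beta s_i},\qquad p_{ij}=\frac{\lambda_j}{s_i(\lambda_i+\lambda_j)}\quad(j\ne i), \tag{6}$$

which satisfy $\sum_jp_{ij}=1$. The *Bessel twicing* estimator is $\hat A_{\rm BT}=U\Sigma\hat V$, where $\hat V$ has rows

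$$\hat v_i=p_{ii}\,\varphi(|x_i|)\,x_i+\sum_{j\ne i}p_{ij}\Big[\alpha(|x_j|)\,x_i-D\,\psi(|x_j|)\,(x_ix_j^*)\,x_j\Big]. \tag{7}$$

Thus $\hat v_i$ is a weighted mean of $r$ estimates of $v_i$. The first uses the constraint $|v_i|=1$, and each of the others uses one constraint $v_iv_j^*=0$. We can now state the main theorem.

**Theorem 4.1.** *For $\mathbb K=\mathbb R$ or $\mathbb C$, for all $N,D,r$ and every $C$ of rank $r$, the following hold.*

*(i) For every $E\in\mathbb K^{N\times D}$,*
$$\mathbb E[\hat A_{\rm BT}-A]=0.$$

*(ii) As $E\to0$, $\hat A_{\rm BT}=\hat A_{\rm AT}+O(\|E\|_F^2)$. In particular, $\hat A_{\rm BT}=A$ when $E=0$.*

*(iii) Let $\mathcal Z$ consist of the $n$ smallest zeros of $J_\nu$ in $[n,\infty)$. Then, for an absolute constant $\kappa$ and every $E\in\mathbb K^{N\times D}$,*
$$\mathbb E\|\hat A_{\rm BT}-A\|_F^2\le \kappa\,D\,\|E\|_F^2 .$$

The proof is in Secs. 7.3 and 7.4. Parts (i) and (ii) hold for any $\mathcal Z$. For a complex scalar and a single zero, (7) reduces to (2).

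### 4.1. Algorithm 1: Orthogonal Extension by Bessel Twicing

**Input:** $B\in\mathbb K^{N\times D}$ and $C\in\mathbb K^{N\times N}$.

1. Compute $C=U\Lambda U^*$, the weights (6), and $X=\Sigma^{-1}U^*B$.
2. Form $XX^*$, and evaluate $\varphi,\alpha,\psi$ at $|x_1|,\dots,|x_r|$.
3. Assemble $\hat V$ by (7), and return $U\Sigma\hat V$.

Given the eigendecomposition and the set $\mathcal Z$, this takes a constant times $NrD$ arithmetic operations and a constant times $r|\mathcal Z|$ evaluations of Bessel functions.

## 5. Bias Variance Trade-off

We next show that exact unbiasedness costs nothing to leading order, compared with asymptotic unbiasedness. Let $\mathbb E_\varepsilon$ denote expectation when $E$ is uniform on the ball $\|E\|_F<\varepsilon$ and independent of $A$. Put $\tau_\varepsilon=\mathbb E_\varepsilon\|E\|_F^2/N$, which is a positive constant times $\varepsilon^2$. Let $u_i$ be the $i$-th column of $U$.

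**Theorem 5.1.** *Let $\hat A$ be any asymptotically unbiased estimator. For $1\le i\le r$, as $\varepsilon\to0$,*

$$\mathbb E_\varepsilon|u_i^*(\hat A-A)|^2=\Big(\frac D{s_i}-1\Big)\tau_\varepsilon+(1+o(1))\,\mathbb E_\varepsilon|u_i^*(\hat A-\hat A_{\rm AT})|^2+o(\varepsilon^2), \tag{8}$$

*where both sides may be infinite. Consequently,*

$$\liminf_{\varepsilon\to0}\frac{\mathbb E_\varepsilon\|\hat A-A\|_F^2}{\mathbb E_\varepsilon\|E\|_F^2}\ \ge\ \frac1N\sum_{i=1}^r\Big(\frac D{s_i}-1\Big). \tag{9}$$

*The ratio converges to the right-hand side if and only if $\mathbb E_\varepsilon\|\hat A-\hat A_{\rm AT}\|_F^2=o(\varepsilon^2)$. In particular, $\hat A_{\rm BT}$ attains the bound.*

No smoothness or equivariance is required of $\hat A$. The theorem also shows that the factor $D$ in Theorem 4.1(iii) is necessary, for every shape and rank.

**Corollary 5.2.** *For all $N,D$ and $1\le r\le\min(N,D)$,*

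$$\beta D-1\ \le\ \sup_{\operatorname{rank}C=r}\ \ \inf_{\hat A\ \mathrm{unbiased}}\ \ \sup_{E\ne0}\ \frac{\mathbb E\|\hat A-A\|_F^2}{\|E\|_F^2}\ \le\ \kappa D .$$

## 6. Conclusion

Twicing and anisotropic twicing cancel the leading term of the bias towards the homologous structure. In the model used to derive them, the whole bias can be cancelled by an explicit formula, for any perturbation and for matrices of any shape and rank. The resulting estimator has the optimal averaged MSE as $E\to0$. Its worst-case MSE relative to $\|E\|_F^2$ has the optimal order in $D$.

Corollary 5.2 concerns the least favourable $C$. For a particular $C$ and a perturbation of moderate size, we do not claim that $\hat A_{\rm BT}$ has a smaller MSE than $\hat A_{\rm AT}$ or $\hat A_{\rm LS}$. Finding the best global bound for each individual $C$ remains open. As in the earlier theory, $C$ is assumed to be known exactly, and we have not tested the estimator on experimental data.

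## 7. Appendix: Proofs

We use two properties of $V$ repeatedly. Each row $v_j$ is uniform on the unit sphere of $\mathbb K^D\cong\mathbb R^n$. Given $v_j$, any other row $v_i$ is uniform on the unit sphere of the $\mathbb K$-orthogonal complement of $v_j$. Thus, for $i\ne j$ and fixed $h$,

$$\mathbb E[v_i\mid v_j]=0,\qquad \mathbb E\big[|v_ih^*|^2\mid v_j\big]\le\frac{|h|^2}{D-1}. \tag{10}$$

We write $B_0=U^*B=\Sigma X$, $E_0=U^*E=\Sigma H$ and $L=U^*(\hat A_{\rm LS}-B)$. For a random scalar or vector $\xi$, we write $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. The symbol $\lesssim$ hides only absolute constants. Auxiliary lemmas are in Sec. 7.6.

### 7.1. Series expansion of $\hat A_{\rm LS}$

Let $\eta=\|H\|\le1/3$, so that $X$ has full row rank. The feasible matrices in (1) are $U\Sigma V'$ with $V'V'^*=I$. Minimizing (1) is equivalent to minimizing $\|\Sigma V'-B_0\|_F$, and hence to maximizing $\operatorname{Re}\operatorname{tr}(V'^*Y)$, where $Y=\Lambda X$. The unique maximizer is the polar factor $(YY^*)^{-1/2}Y$. Therefore

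$$L=\big[\Sigma(YY^*)^{-1/2}\Sigma-I\big]B_0,\qquad \|L\|_F\le\|E_0\|_F, \tag{11}$$

where the inequality follows by comparison with $V'=V$.

Write $XX^*=I-\Delta$, where

$$\Delta=\Delta_1+\Delta_2,\qquad \Delta_1=HV^*+VH^*,\qquad \Delta_2=-HH^*.$$

Then $\|\Delta\|\le2\eta+\eta^2<1$. The diagonal matrices $R_t=\Lambda(t^2I+\Lambda^2)^{-1/2}$ satisfy

$$\|R_t\|\le1,\qquad \frac2\pi\int_0^\infty R_t^2\,dt=\Lambda,\qquad t^2I+YY^*=\Lambda R_t^{-1}(I-R_t\Delta R_t)R_t^{-1}\Lambda .$$

Insert these in the standard formula $(YY^*)^{-1/2}=\frac2\pi\int_0^\infty(t^2I+YY^*)^{-1}dt$ (see Higham, 2008). The Neumann series gives

$$L=\sum_{q\ge1}\frac2\pi\int_0^\infty\Sigma^{-1}R_t\,(R_t\Delta R_t)^q\,R_tX\,dt. \tag{12}$$

For any matrices $Z_t$ we have

$$\Big\|\frac2\pi\int_0^\infty\Sigma^{-1}R_tZ_t\,dt\Big\|_F^2\le\frac2\pi\int_0^\infty\|Z_t\|_F^2\,dt. \tag{13}$$

To see this, pair the integral on the left with a matrix $G$, and apply the Cauchy–Schwarz inequality together with $\frac2\pi\int_0^\infty\|R_t\Sigma^{-1}G\|_F^2\,dt=\|G\|_F^2$.

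Now expand (12) using $\Delta=\Delta_1+\Delta_2$ and $X=V-H$. Let $L_m$ be the sum of the terms of degree $m$ in $H$. In each product, bound the first factor containing $\Delta_1$ or $\Delta_2$ by

$$\|R_t\Delta_1R_t\|_F\le2\|R_tH\|_F\qquad\text{or}\qquad\|R_t\Delta_2R_t\|_F\le\eta\|R_tH\|_F.$$

Bound each later such factor in operator norm by $2\eta$ or $\eta^2$, and the last factor $R_tV$ or $R_tH$ by $1$ or $\eta$. Since $\frac2\pi\int_0^\infty\|R_tH\|_F^2\,dt=\|E_0\|_F^2$, inequality (13) gives

$$\|L_m\|_F\le c_{m-1}\eta^{m-1}\|E_0\|_F,\qquad\text{where}\quad\sum_{m\ge0}c_mz^m=\frac{(2+z)(1+z)}{1-2z-z^2}. \tag{14}$$

This series converges at $z=1/3$, which justifies the rearrangements. Finally,

$$\frac2\pi\int_0^\infty (R_t)_{ii}^2(R_t)_{jj}^2\,dt=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j},$$

so the $i$-th row of $L_1$ is

$$\sigma_i\sum_{j=1}^r\frac{\lambda_j}{\lambda_i+\lambda_j}\,(\Delta_1)_{ij}\,v_j,\qquad(\Delta_1)_{ij}=h_iv_j^*+v_ih_j^*. \tag{15}$$

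### 7.2. Expectation of $\hat A_{\rm LS}$: proof of Theorem 3.1

For $j\ne i$, (10) and $\mathbb E[v_j^*v_j]=I/D$ give $\mathbb E[(\Delta_1)_{ij}v_j]=h_i/D$. For $j=i$, we have $\mathbb E[(\Delta_1)_{ii}v_i]=2\,\mathbb E[\langle h_i,v_i\rangle v_i]=2h_i/n$. By (15) and (3), it follows that $\mathbb EL_1=(I-T)E_0$.

Every term of (12) has odd total degree in $(V,H)$. Hence, for even $m$, the term $L_m$ is odd in $V$ and has mean zero. Since $A-\hat A_{\rm LS}=U(E_0-L)$, (14) yields

$$\big\|\mathbb E[A-\hat A_{\rm LS}]-UTU^*E\big\|_F\le\sum_{m\ge1}c_{2m}\eta^{2m}\,\|E_0\|_F=\frac{17\eta^2-3\eta^4}{1-6\eta^2+\eta^4}\,\|E_0\|_F .$$

For $\eta\le1/3$ the denominator is at least $1/3$, so this is at most $51\eta^2\|E\|_F$. ∎

### 7.3. Expectation and linearization of $\hat A_{\rm BT}$: proof of Theorem 4.1(i) and (ii)

Define the $D\times D$ matrix

$$M(y)=\alpha(|y|)I-D\,\psi(|y|)\,y^*y .$$

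The bracket in (7) equals $x_iM(x_j)$. Lemma 7.1 gives $\mathbb E[\varphi(|x_i|)x_i]=0$. For $j\ne i$, conditioning on $v_j$ and using (10) and Lemma 7.1 gives

$$\mathbb E[x_iM(x_j)]=-h_i\,\mathbb E\,M(v_j-h_j)=0.$$

Hence $\mathbb E\hat V=0=\mathbb EV$, which proves (i).

For (ii), let $\approx$ denote equality up to $O(\|E\|_F^2)$. We have $|x_i|\approx1-\frac12(\Delta_1)_{ii}$, and $x_ix_j^*\approx-(\Delta_1)_{ij}$ for $j\neq i$. The values at $\rho=1$ in Lemma 7.1 then give

$$\varphi(|x_i|)x_i\approx x_i+\frac n2(\Delta_1)_{ii}v_i,\qquad x_iM(x_j)\approx x_i+D(\Delta_1)_{ij}v_j .$$

Since $\sum_jp_{ij}=1$ and $p_{ii}n/2=D/(2s_i)$, we obtain

$$\hat v_i\approx x_i+\frac D{s_i}\sum_{j=1}^r\frac{\lambda_j}{\lambda_i+\lambda_j}(\Delta_1)_{ij}v_j .$$

By (15) and (14), $\hat A_{\rm BT}\approx U(B_0+WL_1)\approx U(B_0+WL)=\hat A_{\rm AT}$. ∎

### 7.4. Mean squared error of $\hat A_{\rm BT}$: proof of Theorem 4.1(iii)

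If $n=1$, then $\mathcal Z=\{\pi/2\}$ and $\hat v_1=\sin(\pi x_1/2)$. Since $v_1=\pm1$, we get $|\hat v_1-v_1|\le\frac\pi2|h_1|$, which proves the claim. From now on let $n\ge2$.

We first bound the error of each estimate in (7). For $j\ne i$ we have $v_ix_j^*=-v_ih_j^*$. Therefore

$$\varphi(|x_i|)x_i-v_i=(\varphi(|x_i|)-1)\,v_i-\varphi(|x_i|)\,h_i,$$

$$x_iM(x_j)-v_i=(\alpha-1)v_i-\alpha h_i+D\psi\,(v_ih_j^*)x_j+D\psi\,(h_ix_j^*)x_j,$$

where $\alpha$ and $\psi$ are evaluated at $|x_j|$.

By Lemma 7.4, the first expression has $L^2$ norm $\lesssim\sqrt D\,|h_i|$. By the same lemma, the four terms of the second expression have $L^2$ norms at most an absolute constant times

$$\sqrt D\,|h_j|,\qquad |h_i|,\qquad \sqrt D\,|h_j|,\qquad \sqrt D\,|h_i|,$$

respectively. For the third term, we first condition on $v_j$ and use (10), noting that $D\ge r\ge2$. The triangle inequality now gives

$$\|\hat v_i-v_i\|_2\lesssim\sqrt D\,\Big(|h_i|+\sum_{j\ne i}p_{ij}|h_j|\Big). \tag{16}$$

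It remains to sum over the rows without losing a factor that depends on the spectrum. We use the weighted inequality of Hardy (1925): for $w_i>0$ and $a_i\ge0$,

$$\sum_iw_i\left(\frac{\sum_{j\le i}w_ja_j}{\sum_{j\le i}w_j}\right)^2\le4\sum_iw_ia_i^2. \tag{17}$$

Because the eigenvalues are nonincreasing and $1/\beta\ge1/2$, (3) implies

$$s_i\ge\frac i2\qquad\text{and}\qquad s_i\ge\frac1{2\lambda_i}\sum_{m\ge i}\lambda_m .$$

For $j<i$, the first bound and $2\sigma_i\sigma_j\le\lambda_i+\lambda_j$ give $\sigma_ip_{ij}\le\sigma_j/i$. Hence (17), with $w_i=1$ and $a_j=\sigma_j|h_j|$, yields

$$\sum_i\lambda_i\Big(\sum_{j<i}p_{ij}|h_j|\Big)^2\le4\|E_0\|_F^2 .$$

For $j>i$, the second bound gives $p_{ij}\le2\lambda_j/\sum_{m\ge i}\lambda_m$. Hence (17), with $w_i=\lambda_i$, $a_j=|h_j|$ and the order of the indices reversed, yields

$$\sum_i\lambda_i\Big(\sum_{j>i}p_{ij}|h_j|\Big)^2\le16\|E_0\|_F^2 .$$

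Together with (16), these show that

$$\mathbb E\|\hat A_{\rm BT}-A\|_F^2=\sum_i\lambda_i\|\hat v_i-v_i\|_2^2\lesssim D\|E_0\|_F^2\le D\|E\|_F^2 .\qquad∎$$

### 7.5. Lower bounds: proofs of Theorem 5.1 and Corollary 5.2

The argument is an asymptotic version of the classical criterion that an optimal unbiased estimator is uncorrelated with every unbiased estimator of zero (Lehmann & Casella, 1998, Chapter 2). Let $\varepsilon\le\sigma_r/3$ and $\bar E=\mathbb E_\varepsilon[E_0\mid B]$. We first show that, almost surely,

$$\|\bar E-L\|_F\le\frac{\sqrt2\,\varepsilon^2}{\sigma_r-\varepsilon}. \tag{18}$$

Let $dA$ denote the law of $A$. The conditional law of $A$ given $B$ is the normalized restriction of $dA$ to $\{\|A-B\|_F<\varepsilon\}$. For any $D\times D$ matrix $\Omega=-\Omega^*$, the integral

$$\int\big(\varepsilon^2-\|A\exp(t\Omega)-B\|_F^2\big)_+\,dA$$

does not depend on $t$, by invariance. The integrand is Lipschitz in $t$. By Fubini's theorem, the set $\{A:\|A-B\|_F=\varepsilon\}$ is null for almost every $B$. We may therefore differentiate under the integral at $t=0$, and obtain

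$$\operatorname{Re}\operatorname{tr}\big(B^*\,\mathbb E_\varepsilon[A\mid B]\,\Omega\big)=0 .$$

Thus $B^*\mathbb E_\varepsilon[A\mid B]=B_0^*B_0+B_0^*\bar E$ is Hermitian. By (11), $B_0^*L$ is Hermitian too. So $B_0^*Z$ is Hermitian, where $Z=\bar E-L$.

Both $(B_0+E_0)(B_0+E_0)^*$ and $(B_0+L)(B_0+L)^*$ equal $\Lambda$. Subtracting and conditioning on $B$ gives

$$ZB_0^*+B_0Z^*=LL^*-\mathbb E_\varepsilon[E_0E_0^*\mid B].$$

By (11), the right-hand side has Frobenius norm at most $2\varepsilon^2$. The matrix $B_0$ has full row rank, with smallest singular value at least $\sigma_r-\varepsilon$. Hence

$$\|ZB_0^*+B_0Z^*\|_F^2=2\|ZB_0^*\|_F^2+2\operatorname{tr}\big((B_0^*Z)^2\big)\ge2\|B_0^*Z\|_F^2\ge2(\sigma_r-\varepsilon)^2\|Z\|_F^2 .$$

This proves (18).

Fix $i$, let $e$ and $\ell$ be the $i$-th rows of $E_0$ and $L$, and put $w=D/s_i$. Then $u_i^*(\hat A_{\rm AT}-A)=w\ell-e$ and $\mathbb E_\varepsilon|e|^2=\tau_\varepsilon$. By (18), every square integrable function $g$ of $B$ satisfies

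$$\mathbb E_\varepsilon\langle g,\ell-e\rangle=O(\varepsilon^2)\,(\mathbb E_\varepsilon|g|^2)^{1/2}. \tag{19}$$

Theorem 3.1 gives $\mathbb E_\varepsilon\langle\ell,e\rangle=\tau_\varepsilon/w+O(\varepsilon^3)$. By (19) with $g=\ell$, the same expression holds for $\mathbb E_\varepsilon|\ell|^2$. Therefore

$$\mathbb E_\varepsilon|w\ell-e|^2=(w-1)\tau_\varepsilon+O(\varepsilon^3).$$

Now take $g=u_i^*(\hat A-\hat A_{\rm AT})$. If $\mathbb E_\varepsilon|g|^2=\infty$, both sides of (8) are infinite. Otherwise, since both estimators are asymptotically unbiased, $\mathbb E_\varepsilon[g\mid E]=o(\varepsilon)$ uniformly on the ball. By (19),

$$\mathbb E_\varepsilon\langle g,w\ell-e\rangle=w\,\mathbb E_\varepsilon\langle g,\ell-e\rangle+(w-1)\,\mathbb E_\varepsilon\langle g,e\rangle=O\big(\varepsilon\,\mathbb E_\varepsilon|g|^2+\varepsilon^3\big)+o(\varepsilon^2).$$

Expanding $\mathbb E_\varepsilon|g+(w\ell-e)|^2$ proves (8).

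Sum (8) over $i$, and note that $(I-UU^*)(\hat A-A)=(I-UU^*)(\hat A-\hat A_{\rm AT})$. This gives (9) and the condition for equality. The estimator $\hat A_{\rm BT}$ satisfies that condition by Theorem 4.1(ii). ∎

*Proof of Corollary 5.2.* The upper bound is Theorem 4.1. For the lower bound, let $0<\gamma<1$ and take the $N\times N$ matrices

$$C=\operatorname{diag}(1,\gamma^4,\dots,\gamma^4,0,\dots,0)\ \text{ of rank } r,\qquad \Gamma=\operatorname{diag}(1,\gamma,\dots,\gamma).$$

Suppose that $\hat A$ is unbiased and has MSE at most $b\|E\|_F^2$ for all $E\neq0$. Then $\Gamma^{-1}\hat A$ is an unbiased estimator of $A'=\Gamma^{-1}A$ from $B'=\Gamma^{-1}B$. The nonzero eigenvalues of $A'A'^*$ are $1,\gamma^2,\dots,\gamma^2$, so in this problem $s_1\le1/\beta+(r-1)\gamma^2$.

Apply (8) with $i=1$ and with $E'=\Gamma^{-1}E$ uniform on a small ball. The first row is unchanged by $\Gamma$, and the mean of $\|E\|_F^2$ is $(1+(N-1)\gamma^2)\tau_\varepsilon$. Letting $\varepsilon\to0$ gives

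$$b\,\big(1+(N-1)\gamma^2\big)\ge\frac{D}{1/\beta+(r-1)\gamma^2}-1 .$$

The lower bound follows as $\gamma\to0$. ∎

### 7.6. Lemmas

Throughout, $v$ is uniform on the unit sphere of $\mathbb K^D\cong\mathbb R^n$, the vectors $h,z\in\mathbb K^D$ are arbitrary, and $y=v-h$. We use the following standard facts (Watson, 1944):

$$\mathbb E\,e^{\mathrm i\langle\xi,v\rangle}=\Gamma(\nu+1)\Big(\frac2{|\xi|}\Big)^{\nu}J_\nu(|\xi|), \tag{20}$$

$$J_\mu'(x)=\frac\mu xJ_\mu(x)-J_{\mu+1}(x),\qquad \frac{2\mu}xJ_\mu(x)=J_{\mu-1}(x)+J_{\mu+1}(x), \tag{21}$$

and $|J_\mu(x)|\le1$ for $\mu,x\ge0$.

**Lemma 7.1.** *For any $\mathcal Z$, we have $\varphi(1)=\alpha(1)=\psi(1)=1$, $\varphi'(1)=-n$ and $\alpha'(1)=0$. Moreover,*

$$\mathbb E[\varphi(|y|)\,y]=0,\qquad\mathbb E\,M(y)=0 .$$

*Proof.* It suffices to treat a single zero $k$. By (21), $f_m'(\rho)=-k\rho f_{m+1}(\rho)$ for $m=0,1$. Also $f_0(1)=0$, $f_1(1)=1$ and $f_2(1)=n/k$. The stated values follow.

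By (20), $f_0(|y|)$ is a constant times the mean of $e^{\mathrm ik\langle\omega,y\rangle}$ over unit vectors $\omega$. For each $\omega$, we have $\mathbb E\,e^{\mathrm ik\langle\omega,v-h\rangle}=0$, because $J_\nu(k)=0$. Hence $\mathbb Ef_0(|v-h|)=0$ for all $h$. Differentiating once and twice in $h$ gives

$$\mathbb E[f_1(|y|)\,y]=0,\qquad k\,\mathbb E[f_2(|y|)\langle z,y\rangle y]=\mathbb E[f_1(|y|)]\,z .$$

In the real case, $(zy^*)y=\langle z,y\rangle y$. In the complex case, $(zy^*)y=\langle z,y\rangle y+\mathrm i\langle-\mathrm iz,y\rangle y$. In both cases it follows that $k\,\mathbb E[f_2(|y|)\,y^*y]=\beta\,\mathbb E[f_1(|y|)]\,I$. Since $D\psi=(k/\beta)f_2$, we conclude that $\mathbb EM(y)=-(n/k)\,\mathbb E[f_0(|y|)]\,I=0$. ∎

The first part of the next lemma is Newton's shell theorem, and the classical chord argument gives both parts.

**Lemma 7.2.** *For $n\ge2$, we have $\mathbb E|y|^{2-n}\le1$ and $\mathbb E\big[|y|^{-n}|zy^*|^2\big]\le2|z|^2/D$.*

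*Proof.* Consider the real quadratic form $\Theta(z)=\mathbb E[|y|^{-n}\langle z,y\rangle^2]$, whose trace is $\mathbb E|y|^{2-n}$. The quantity $|zy^*|^2$ is a sum of $\beta$ terms $\langle z',y\rangle^2$ with $|z'|=|z|$. It therefore suffices to show that $\operatorname{tr}\Theta\le1$ and that all eigenvalues of $\Theta$ are at most $2/n$. Let $t=|h|$.

Suppose $t<1$, and write $v=h+\rho(\omega)\omega$ with $|\omega|=1$ and $\rho(\omega)>0$. The chord through $h$ in direction $\omega$ has length $\rho(\omega)+\rho(-\omega)=2\langle v,\omega\rangle$. The normalized surface measures are thus related by

$$|y|^{2-n}\,dv=\frac{\rho(\omega)}{\langle v,\omega\rangle}\,d\omega=\frac{2\rho(\omega)}{\rho(\omega)+\rho(-\omega)}\,d\omega .$$

Symmetrizing under $\omega\mapsto-\omega$ gives $\Theta(z)=\int\langle z,\omega\rangle^2d\omega=|z|^2/n$. The required bounds at $t=1$ follow from Fatou's lemma.

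Suppose $t>1$. Then $|v-h|=t\,|v-h/t^2|$. By the first case, $\operatorname{tr}\Theta=t^{2-n}$, and $\Theta(z)=t^{-n}|z|^2/n$ whenever $\langle z,h\rangle=0$. By symmetry, $h$ is an eigenvector. Its eigenvalue is

$$t^{2-n}-\frac{n-1}n\,t^{-n}=t^{-n}\Big(t^2-1+\frac1n\Big)\le\frac2n,$$

since $t^n\ge1+\frac n2(t^2-1)$. ∎

**Lemma 7.3.** *Let $n\ge2$, let $\mathcal Z$ be as in Theorem 4.1(iii), and put $g_\mu(\rho)=J_\mu(k\rho)/J_{\nu+1}(k)$ for $k\in\mathcal Z$. Then $\mathcal Z\subset[n,5n]$, and*

$$\operatorname{Av}|g_\mu(\rho)|\lesssim1\qquad\text{for all }\rho\ge0\text{ and }\mu\in\{\nu,\nu+1,\nu+2,\nu+3\}.$$

*Proof.* The function $a(x)=\sqrt x\,J_\nu(x)$ solves $a''+Qa=0$, where $Q(x)=1-(\nu^2-\frac14)/x^2$. On $[n,\infty)$, the function $Q$ is monotone, tends to $1$, and lies in $[3/4,17/16]$. By Sturm comparison, the zeros there are more than $3$ apart, and every interval of length $4$ contains one. Hence $\mathcal Z\subset[n,5n]$.

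The function $S=(a')^2+Qa^2$ tends to $2/\pi$, by the large argument asymptotics of $J_\nu$ and $J_\nu'$. It satisfies $|S'|=|Q'|a^2\le S\,|Q'|/Q$. Integrating, we find $S\ge\frac34\cdot\frac2\pi$ on $[n,\infty)$. At $k\in\mathcal Z$ we have $S(k)=kJ_{\nu+1}(k)^2$, so $|J_{\nu+1}(k)|^{-1}\le4\sqrt n$. It remains to prove that

$$\sum_{k\in\mathcal Z}|J_\mu(k\rho)|\lesssim\sqrt n. \tag{22}$$

For $n<8$, this follows from $|J_\mu|\le1$. For $n\ge8$, let $x_0=(\mu^2-\frac14)^{1/2}$, so that $x_0\ge n/4$. Theorem 5 of Krasikov (2011) states that, for $\mu>1/2$ and $x\ge0$,

$$|x^2-x_0^2|^{1/4}\,|J_\mu(x)|<\sqrt{2/\pi}.$$

Thus $|J_\mu(x)|\lesssim n^{-1/4}|x-x_0|^{-1/4}$.

If $\rho\le1/40$, then $|k\rho-x_0|\ge n/8$ for every $k\in\mathcal Z$, and (22) follows. If $\rho>1/40$, the points $k\rho$ are at least $3/40$ apart. The nearest point on each side of $x_0$ contributes at most $1$. The other points contribute $\lesssim n^{-1/4}\sum_{j=1}^nj^{-1/4}\lesssim\sqrt n$. ∎

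**Lemma 7.4.** *Let $n\ge2$, let $\mathcal Z$ be as in Theorem 4.1(iii), and let $\chi$ be $\varphi$ or $\alpha$. Then*

$$\|\chi(|y|)\|_2\lesssim1,\qquad\|\chi(|y|)-1\|_2\lesssim\sqrt D\,|h|,$$

$$\|\psi(|y|)\,y\|_2\lesssim1,\qquad\|\psi(|y|)(zy^*)\,y\|_2\lesssim|z|/\sqrt D .$$

*Proof.* By (5) and the recurrence in (21),

$$\rho^\nu\varphi=\operatorname{Av}\Big[\frac kn(g_\nu+g_{\nu+2})\Big],\qquad \rho^\nu\alpha=\rho^\nu\varphi-\operatorname{Av}\Big[\frac nk\,g_\nu\Big],$$

$$\rho^{\nu+1}\psi=\operatorname{Av}\Big[\frac{k^2}{n(n+2)}(g_{\nu+1}+g_{\nu+3})\Big],\qquad\rho^{\nu+2}\psi=\operatorname{Av}\Big[\frac kn\,g_{\nu+2}\Big].$$

By Lemma 7.3, all four functions are bounded by an absolute constant. Since $2\nu=n-2$, this means that

$$\chi^2\lesssim\rho^{2-n},\qquad\rho^2\psi^2\lesssim\min(\rho^{2-n},\rho^{-n}).$$

Lemma 7.2 now gives the first, third and fourth bounds.

For the second, put $\theta(\rho)=\rho^\nu\chi(\rho)$, so that $\theta(1)=1$ and $|\theta|\lesssim1$. By (21), $g_\mu'=(\mu/\rho)g_\mu-kg_{\mu+1}$. Lemma 7.3 therefore gives $|\theta'|\lesssim n$ on $[1/2,\infty)$. Together with the boundedness of $\theta$, this yields

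$$|\theta(\rho)-1|\lesssim\min\big(1,\,n|\rho^2-1|\big)\qquad\text{for all }\rho\ge0 .$$

Now let $\rho=|y|$ and $t=|h|$. Then $\rho^2-1=t^2-2\langle v,h\rangle$, so

$$\mathbb E(\theta-1)^2\lesssim\min\big(1,\ 4nt^2+n^2t^4\big)\le5nt^2 .$$

By Lemma 7.2 and Jensen's inequality,

$$\mathbb E(\rho^{-\nu}-1)^2\le2-2\,\mathbb E\rho^{-\nu}\le2-2(1+t^2)^{-\nu/2}\le\nu t^2 .$$

The identity $\chi-1=(\rho^{-\nu}-1)\theta+(\theta-1)$ completes the proof. ∎
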